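\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{innerass}{Assumption}
\newenvironment{assumption}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hk}{\widehat\kappa}

\title{A Four-Cell Proof for Triple Differences Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ortiz-Villavicencio and Sant'Anna (2025) prove that regression adjustment, inverse probability weighting, and doubly robust estimands identify group-time treatment effects in Triple Differences (DDD) designs with covariates and staggered adoption. We give a half-page proof under the same assumptions. All three estimands are values of one signed sum of four cell averages, which we evaluate once, leaving the outcome regressions arbitrary. The same calculation gives robustness to misspecified working models. It also leads to a short, self-contained proof of their asymptotic normality and optimal weighting theorem. That second result requires a domination condition, which follows from their assumptions whenever the outcome models have intercepts. An example shows that it cannot be omitted in general.

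\medskip
\noindent\textbf{JEL:} C14; C21; C23.\\
\textbf{Keywords:} Triple Differences; Identification; Double Robustness; Staggered Adoption.
\end{abstract}

\section{Introduction}

Many policies reach a unit only if its jurisdiction has adopted the policy and the unit itself is eligible. Triple Differences (DDD) designs, which go back to \citet{Gruber}, use both criteria to remove trends that are specific to a jurisdiction or to an eligibility class. \citet{OVS}, henceforth OVS, develop these designs for panels with covariates and staggered adoption. Their main identification result, Theorem 4.1, says that the group-time effect $ATT(g,t)$ equals a regression adjustment (RA), an inverse probability weighted (IPW), and a doubly robust (DR) estimand, for every comparison cohort that has not yet adopted. Their Theorem 4.2 gives the limiting distribution of the DR estimator and the best way to combine cohorts.

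This article gives a simpler proof. OVS treat the three estimands in turn, and they analyze the DR estimand as three Difference-in-Differences (DiD) comparisons that share a treated group. We work with four disjoint cells, two cohorts by two eligibility classes, and treat them symmetrically. The weights give all four cells the same covariate distribution. Their signed sum is therefore blind to any term with no cohort-by-eligibility interaction. Untreated trends are such a term by assumption, and the regression adjustment is such a term by construction, whether or not the regressions are correct. One step removes both and leaves the treatment effect.

This proves Theorem 4.1 of OVS at full strength. The same representation handles inference: the DR estimator is a signed sum of four weighted means, and one mean value expansion covers them all. We obtain Theorem 4.2 of OVS under its own assumptions when the outcome models have intercepts. For other outcome models we add a domination condition, without which that theorem can fail.

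\textbf{Related literature:} \citet{Olden} settle the two-period case without covariates. For two periods with covariates, \citet{Akbari} give the regression, weighting, and DR formulas as three results (Theorems 1 and 2 and Proposition 1). \citet{Leventer} identifies the conditional effect, averages it, and then derives a DR formula. For a common adoption date, \citet[Theorem 1]{Liu} gives the weighting formula and stresses that each untreated cell must be balanced against the treated one. \citet{Hsieh} treats covariates in stacked designs.

Our ingredients are not new. Reweighting by propensity odds is the device of \citet{Abadie}, extended to staggered DiD by \citet{CS}. Augmenting an IPW moment with an arbitrary function goes back to \citet{RRZ}, and it is well known that DR formulas nest RA and IPW; see, e.g., \citet{CC}. Terms are grouped by cell in the two-period efficient influence function of OVS and in the score of \citet{Leventer}. Closest in form is \citet{Lipkovitz}, who uses a signed sum of normalized cell averages in which additive constants cancel, in a model with a common covariate function and restricted density ratios. Our expansion is the usual one for two-step estimators \citep{NM}. The contribution here is to start from the four-cell sum with unrestricted regressions, which makes separate arguments for the three estimands and for double robustness unnecessary.

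\textbf{Organization of the paper:} Section \ref{sec:frame} sets up the model. Section \ref{sec:theory} states the results and compares the proofs with earlier ones, and Section \ref{sec:concl} closes. Appendix \ref{app:proofs} contains the proofs. Appendix \ref{app:details} relates our inference theorem to the version in OVS.

\section{Framework}\label{sec:frame}

The model is that of OVS. There are $T$ periods. A unit's cohort $S\in\mathcal S\subseteq\{2,\dots,T\}\cup\{\infty\}$ is the date at which its group enables treatment, $Q\in\{0,1\}$ records eligibility, and $X$ is a vector of pre-treatment covariates. Treatment starts at $G=S$ if $Q=1$, and never ($G=\infty$) if $Q=0$. The potential outcome at date $s$ under starting date $g$ is $Y_s(g)$, and we observe $Y_s=Y_s(G)$. As is implicit in OVS, potential outcomes have finite means. We call $A=(S,Q)$ the unit's \emph{cell} and write $1_a=1\{A=a\}$ and $\pi_a=\P(A=a\mid X)$.

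\begin{assumption}{S}[Random Sampling]\label{S}
The data are $n$ independent copies of $W=(Y_1,\dots,Y_T,X,S,Q)$.
\end{assumption}

\subsection{Parameters of interest}

For a finite $g\in\mathcal S$ and $g\le t\le T$, the target is
\[
ATT(g,t)=\E[Y_t(g)-Y_t(\infty)\mid S=g,Q=1].
\]
Given a comparison cohort $c\in\mathcal S$ with $c>t$, we call $(g,t,c)$ \emph{admissible}. Such a triple involves the four cells $\cA=\{g,c\}\times\{0,1\}$. The treated cell is $\star=(g,1)$, and the comparison cells form $\cC=\cA\setminus\{\star\}$. Attach the signs
\[
\sigma_{g,1}=\sigma_{c,0}=1,\qquad \sigma_{g,0}=\sigma_{c,1}=-1 .
\]
For an integrable $Z$, denote its conditional cell means and their contrast by
\[
\E_a[Z]=\E[Z\mid A=a,X],\qquad \D Z=\sum_{a\in\cA}\sigma_a\E_a[Z].
\]
Both are functions of $X$. Equalities between such functions hold almost surely.

\subsection{Identification assumptions}

In this notation, the three identifying assumptions of OVS read as follows.

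\begin{assumption}{SO}[Strong Overlap]\label{SO}
There is an $\epsilon>0$ with $\pi_a>\epsilon$ for all $a\in\mathcal S\times\{0,1\}$.
\end{assumption}

\begin{assumption}{NA}[No-Anticipation]\label{NA}
$\E_{g,1}[Y_s(g)]=\E_{g,1}[Y_s(\infty)]$ whenever $g\in\mathcal S$ is finite and $s<g$.
\end{assumption}

\begin{assumption}{DDD-CPT}[DDD-Conditional Parallel Trends]\label{PT}
$\D\big(Y_t(\infty)-Y_{t-1}(\infty)\big)=0$ for every admissible $(g,t,c)$.
\end{assumption}

\section{The econometrics of the four-cell contrast}\label{sec:theory}

\subsection{Identification}

Fix an admissible triple, and let $\Delta=Y_t-Y_{g-1}$ and $m_a=\E_a[\Delta]$. The generalized propensity score of OVS for a comparison cell is $p_a=\pi_\star/(\pi_\star+\pi_a)$, whose odds are $\pi_\star/\pi_a$. Their treated weight and their three comparison weights are thus given by one formula,
\[
w_a=\frac{v_a}{\E[v_a]},\qquad v_a=1_a\,\frac{\pi_\star}{\pi_a},\qquad a\in\cA .
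\]
Their estimands are
\begin{align*}
ATT_{\mathrm{dr},c}(g,t)&=-\sum_{a\in\cC}\sigma_a\,\E[(w_\star-w_a)(\Delta-m_a)],\\
ATT_{\mathrm{ra},c}(g,t)&=\E[w_\star(\Delta-m_{g,0}-m_{c,1}+m_{c,0})],\\
ATT_{\mathrm{ipw},c}(g,t)&=\E[(w_\star-w_{g,0}-w_{c,1}+w_{c,0})\Delta].
\end{align*}

\begin{theorem}[Theorem 4.1 of OVS]\label{thm:id}
Under Assumptions \ref{S}, \ref{SO}, \ref{NA}, and \ref{PT}, every admissible $(g,t,c)$ satisfies
\[
ATT(g,t)=ATT_{\mathrm{dr},c}(g,t)=ATT_{\mathrm{ra},c}(g,t)=ATT_{\mathrm{ipw},c}(g,t).
\]
\end{theorem}

The proof gives the treated cell a regression function of its own. For any three functions $f_a$ of $X$, $a\in\cC$, set
\begin{equation}\label{eq:complete}
f_\star=f_{g,0}+f_{c,1}-f_{c,0},\qquad\text{so that}\qquad \sum_{a\in\cA}\sigma_af_a=0 .
\end{equation}
Then $\sum_{a\in\cA}\sigma_a(\Delta-f_a)=0$ as well. Hence, whatever the weights,
\begin{equation}\label{eq:regroup}
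-\sum_{a\in\cC}\sigma_a(w_\star-w_a)(\Delta-f_a)=\sum_{a\in\cA}\sigma_aw_a(\Delta-f_a).
\end{equation}
Lemma \ref{lem:four} shows that the right side has mean $ATT(g,t)$ for every integrable choice of the $f_a$. The theorem is read off from $f_a=0$ and $f_a=m_a$.

\begin{remark}
OVS first identify the conditional effect and average it to get RA. They then compute the numerator and the normalizer of each IPW term. Finally, they expand DR into six expectations and show that three vanish. Here there is one iterated-expectations identity and one decomposition of $\Delta$, and nothing is recomputed for the individual estimands. Because the $f_a$ are arbitrary, the same lemma also handles all eight combinations of correctly specified working models allowed below. For those, OVS rely on a further theorem of \citet{SZ}.
\end{remark}

\subsection{Estimation and inference}

For $a\in\cC$, let $p_a(\kappa)$ and $f_a(\kappa)$ be parametric working models for $p_a$ and $m_a$. They are functions of $X$, and $\kappa$ collects all their parameters for the given triple, with pseudo-true value $\kappa_0$ and estimator $\hk$. Define $f_\star(\kappa)$ by \eqref{eq:complete}, and put
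\[
v_\star(\kappa)=1_\star,\qquad v_a(\kappa)=\frac{1_a\,p_a(\kappa)}{1-p_a(\kappa)}\quad(a\in\cC).
\]
For all four cells, let $b_a(\kappa)=\E[v_a(\kappa)]$ and $U_a(\kappa)=\Delta-f_a(\kappa)$. The weights are defined only if $b_a(\kappa_0)>0$, which we maintain. Write $\E_n$ for the sample mean. By \eqref{eq:regroup}, the moment function and the DR estimator of OVS are
\begin{gather}
h(\kappa)=\sum_{a\in\cA}\sigma_a\frac{v_a(\kappa)U_a(\kappa)}{b_a(\kappa)},\label{eq:h}\\
\widehat{ATT}_{\mathrm{dr},c}(g,t)=\sum_{a\in\cA}\sigma_a\widehat\mu_a,\qquad
\widehat\mu_a=\frac{\E_n[v_a(\hk)U_a(\hk)]}{\E_n[v_a(\hk)]}.\label{eq:est}
\end{gather}

We use only the following parts of their regularity conditions. A dot denotes the gradient in $\kappa$, and $\Gamma$ is a small ball centered at $\kappa_0$.

\begin{assumption}{WM}[Working Models]\label{WM}
Almost surely, for each $a\in\cC$, the maps $p_a(\cdot)$ and $f_a(\cdot)$ are continuously differentiable on $\Gamma$, and $0\le p_a(\cdot)\le1-\epsilon$ there.\footnote{The index set printed in part (v) of this assumption in OVS leaves out the cell $(g,0)$. We read the bound as covering all three comparison cells, which their proof treats alike.}
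\end{assumption}

\begin{assumption}{ALR}[Asymptotically Linear Representation]\label{ALR}
$\sqrt n(\hk-\kappa_0)=\sqrt n\,\E_n[l(\kappa_0)]+o_p(1)$ for a function $l(\kappa)=l(W;\kappa)$ such that $l(\kappa_0)$ has mean zero and finite variance, and $\E[\sup_{\|\kappa-\kappa_0\|\le\delta}\|l(\kappa)-l(\kappa_0)\|^2]\to0$ as $\delta\to0$.
\end{assumption}

\begin{assumption}{IC}[Integrability]\label{IC}
$\E[h(\kappa_0)^2]<\infty$ and $\E[\sup_\Gamma\|\dot h\|]<\infty$.
\end{assumption}

The specification requirement of OVS is that
\begin{equation}\label{eq:either}
\text{for each }a\in\cC,\qquad p_a(\kappa_0)=p_a\quad\text{or}\quad f_a(\kappa_0)=m_a .
\end{equation}
We also use the domination condition
\begin{equation}\label{eq:dom}
\E\big[1_a\sup\nolimits_\Gamma\|\dot p_a\|\big]<\infty\qquad\text{for each }a\in\cC,
\end{equation}
which Remark \ref{rem:dom} discusses. Let $\mu_a=\E[v_a(\kappa_0)U_a(\kappa_0)]/b_a(\kappa_0)$, and define
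\begin{equation}\label{eq:psi}
\phi_a(\kappa)=v_a(\kappa)\big(U_a(\kappa)-\mu_a\big),\qquad
\psi_c=\sum_{a\in\cA}\sigma_a\frac{\phi_a(\kappa_0)+\E[\dot\phi_a(\kappa_0)]'l(\kappa_0)}{b_a(\kappa_0)} .
\end{equation}
This is the influence function of OVS, collected by cell; see Appendix \ref{app:match}.

For fixed $(g,t)$, stack the estimators and the $\psi_c$ over the cohorts $c>t$ into vectors $\widehat{ATT}_{\mathrm{dr}}$ and $\psi$. Let $\Omega=\E[\psi\psi']$, and let $\widehat\Omega$ be its sample analogue, with $\E_n$ in place of each $\E$ and $\hk$ in place of $\kappa_0$. As in OVS, the stacked components are taken to be non-collinear, so that $\Omega$ is invertible. Their generalized method of moments (GMM) estimator is $\widehat\lambda_*'\widehat{ATT}_{\mathrm{dr}}$, where
\[
\widehat\lambda_*=\frac{\widehat\Omega^{-1}\one}{\one'\widehat\Omega^{-1}\one}
\qquad\text{estimates}\qquad
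\lambda_*=\frac{\Omega^{-1}\one}{\one'\Omega^{-1}\one}.
\]

\begin{theorem}[Theorem 4.2 of OVS, with condition \eqref{eq:dom}]\label{thm:can}
Suppose that the assumptions of Theorem \ref{thm:id}, Assumptions \ref{WM}, \ref{ALR}, and \ref{IC}, and conditions \eqref{eq:either} and \eqref{eq:dom} hold for every admissible triple. Then
\begin{align*}
\sqrt n\big(\widehat{ATT}_{\mathrm{dr},c}(g,t)-ATT(g,t)\big)&=\sqrt n\,\E_n[\psi_c]+o_p(1)\overset{d}{\to}N\big(0,\E[\psi_c^2]\big),\\
\sqrt n\big(\widehat\lambda_*'\widehat{ATT}_{\mathrm{dr}}-ATT(g,t)\big)&=\sqrt n\,\E_n[\lambda_*'\psi]+o_p(1)\overset{d}{\to}N\big(0,(\one'\Omega^{-1}\one)^{-1}\big).
\end{align*}
No combination with fixed or consistently estimated weights summing to one has a smaller asymptotic variance than the GMM estimator. In particular, no single cohort does.
\end{theorem}

OVS deduce this result from Theorem A.1(a) of \citet{SZ} and from the theory of efficient GMM. Our proof uses neither. It also verifies that $\widehat\Omega$ is consistent.

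\begin{remark}\label{rem:dom}
OVS do not state \eqref{eq:dom}. It follows from their assumptions if each outcome model has a free intercept, and it holds for logit and probit scores with integrable regressors. Without it, the variance formula can be wrong even though all their assumptions hold. Appendix \ref{app:dom} proves the claim about intercepts and gives a counterexample. Theorem \ref{thm:id} does not involve this condition.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

The RA, IPW, and DR estimands of OVS are one contrast of four cells that have been given a common covariate distribution. That contrast removes untreated trends and regression adjustments for the same reason: neither contains a cohort-by-eligibility interaction. Identification and robustness follow together, and inference reduces to linearizing a weighted mean.

\newpage
\appendix
\begin{center}\Large Supplemental Appendix\end{center}

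\section{Proofs of Main Results}\label{app:proofs}

Each theorem is preceded by one auxiliary lemma. An admissible $(g,t,c)$ is fixed until the cohorts are combined.

\begin{lemma}\label{lem:four}
Under Assumptions \ref{SO}, \ref{NA}, and \ref{PT}, any integrable functions $f_a$ of $X$ with $\sum_{a\in\cA}\sigma_af_a=0$ satisfy
\[
\sum_{a\in\cA}\sigma_a\,\E[w_a(\Delta-f_a)]=ATT(g,t).
\]
\end{lemma}

\begin{proof}
For integrable $Z$, the variable $\E_a[Z]=\E[1_aZ\mid X]/\pi_a$ is integrable by Assumption \ref{SO}, and iterated expectations give $\E[v_aZ]=\E[\pi_\star\E_a[Z]]$. Dividing by the case $Z=1$,
\begin{equation}\label{eq:transport}
\E[w_aZ]=\E\big[\E_a[Z]\bigm| A=\star\big].
\end{equation}
So the sum in the lemma is $\E[\D Z\mid A=\star]$ for $Z=\Delta-\sum_{a\in\cA}1_af_a$. With $\tau_s=Y_s-Y_s(\infty)$,
\[
Z=\tau_t-\tau_{g-1}+\sum_{s=g}^t\big(Y_s(\infty)-Y_{s-1}(\infty)\big)-\sum_{a\in\cA}1_af_a .
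\]
The operator $\D$ removes the last sum by hypothesis. It removes the first sum by Assumption \ref{PT}, since each $(g,s,c)$ is admissible. Moreover, $\E_a[\tau_s]=0$ if cell $a$ is still untreated at date $s$: either the cell is never treated and $\tau_s=0$ on it, or Assumption \ref{NA} applies. This covers all four cells at date $g-1$, and all but $\star$ at date $t$. Thus $\D Z=\E_\star[Y_t(g)-Y_t(\infty)]$, whose mean given $A=\star$ is $ATT(g,t)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:id}}
\begin{proof}
With $f_a=0$, the sum in Lemma \ref{lem:four} is the IPW estimand. With $f_a=m_a$ for $a\in\cC$ and $f_\star$ as in \eqref{eq:complete}, it is the DR estimand, by \eqref{eq:regroup}. In the latter sum the three comparison terms vanish by \eqref{eq:transport}, because $\E_a[\Delta-m_a]=0$. The remaining term is the RA estimand.
\end{proof}

The next lemma is standard \citep[Lemma 4.3]{NM}; we include its proof. Call $F(\kappa)=F(W;\kappa)$ \emph{dominated} if $\E[\sup_\Gamma\|F\|]<\infty$.

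\begin{lemma}\label{lem:lln}
Under Assumption \ref{S}, if $F$ is dominated and almost surely continuous, and $\widetilde\kappa\to_p\kappa_0$, then $\E_n[F(\widetilde\kappa)]\to_p\E[F(\kappa_0)]$.
\end{lemma}

\begin{proof}
Let $R_\delta=\sup_{\|\kappa-\kappa_0\|\le\delta}\|F(\kappa)-F(\kappa_0)\|$. For $\eta>0$, Markov's inequality gives
\[
\P\big(\E_n\|F(\widetilde\kappa)-F(\kappa_0)\|>\eta\big)\le\P(\|\widetilde\kappa-\kappa_0\|>\delta)+\E[R_\delta]/\eta .
\]
Let $n\to\infty$ and then $\delta\to0$; the bound vanishes by dominated convergence. Now apply the law of large numbers to $F(\kappa_0)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:can}}
\begin{proof}
\textsc{Step 1: Centering.} Evaluate the working models at $\kappa_0$. In every cell, $\mu_a=\E[w_aU_a]$ with the \emph{true} weight $w_a$. This is immediate if $a=\star$ or the score is correct. Otherwise $f_a=m_a$ by \eqref{eq:either}, and both sides are zero.

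Each $f_a$, $a\in\cC$, is integrable. This is clear if $f_a=m_a$. If the score is correct, then $1_a|h|=w_a|U_a|\ge\epsilon1_a|U_a|$, so $\E|f_a|\le\E[1_a|f_a|]/\epsilon<\infty$. Lemma \ref{lem:four} now gives $\sum_{a\in\cA}\sigma_a\mu_a=ATT(g,t)$.

\textsc{Step 2: Linearization.} Since the cells are disjoint, \eqref{eq:h} gives
\[
\phi_a(\kappa)=\sigma_a1_ab_a(\kappa)h(\kappa)-\mu_av_a(\kappa).
\]
By Assumption \ref{WM} and \eqref{eq:dom}, $v_a(\cdot)$ is bounded and $\dot v_a$ is dominated, so $b_a$ and $\dot b_a$ are bounded on $\Gamma$. By Assumption \ref{IC}, $\dot h$ is dominated, and hence so is $h$. It follows that $\dot\phi_a$ is dominated and that $\phi_a(\kappa_0)$ has finite variance. Also, $\dot\phi_a$ is continuous, and $\E[\phi_a(\kappa_0)]=0$ by the definition of $\mu_a$.

With probability tending to one, the mean value theorem gives a $\widetilde\kappa$ between $\kappa_0$ and $\hk$ with
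\[
\widehat\mu_a-\mu_a=\frac{\E_n[\phi_a(\hk)]}{\E_n[v_a(\hk)]}
=\frac{\E_n[\phi_a(\kappa_0)]+\E_n[\dot\phi_a(\widetilde\kappa)]'(\hk-\kappa_0)}{\E_n[v_a(\hk)]}.
\]
By Lemma \ref{lem:lln}, the denominator tends to $b_a(\kappa_0)$ and the slope to $\E[\dot\phi_a(\kappa_0)]$. Insert Assumption \ref{ALR} and sum with the signs $\sigma_a$. By Step 1, this is the first expansion in the theorem. The central limit theorem applies jointly over $c$.

\textsc{Step 3: Consistency of $\widehat\Omega$.} Let $\|Z\|_n^2=\E_n\|Z\|^2$. The sample analogue of $\psi_c$ is
\[
\widehat\psi_c=\sum_{a\in\cA}\sigma_a\frac{\phi_a(\hk)-(\widehat\mu_a-\mu_a)v_a(\hk)+\widehat J_a'\,l(\hk)}{\E_n[v_a(\hk)]},
\]
where $\widehat J_a=\E_n[\dot\phi_a(\hk)-(\widehat\mu_a-\mu_a)\dot v_a(\hk)]\to_p\E[\dot\phi_a(\kappa_0)]$ by Lemma \ref{lem:lln}. The middle term of the numerator is $o_p(1)$ uniformly over observations. Assumption \ref{ALR} and Markov's inequality give $\|l(\hk)-l(\kappa_0)\|_n\to_p0$. With $L=\sup_\Gamma\|\dot\phi_a\|$, on the event $\hk\in\Gamma$,
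\[
\|\phi_a(\hk)-\phi_a(\kappa_0)\|_n^2\le n\|\hk-\kappa_0\|^2\cdot\E_n[L]\cdot\max_{i\le n}L_i/n=o_p(1),
\]
because $\E[L]<\infty$ implies $n\P(L>\eta n)\to0$ for every $\eta>0$. Hence $\|\widehat\psi_c-\psi_c\|_n\to_p0$. The Cauchy--Schwarz inequality and the law of large numbers give $\widehat\Omega\to_p\Omega$, and so $\widehat\lambda_*\to_p\lambda_*$.

\textsc{Step 4: Combining cohorts.} If $\one'\widehat\lambda=1$ and $\widehat\lambda\to_p\lambda$, Step 2 gives
\[
\sqrt n\big(\widehat\lambda'\widehat{ATT}_{\mathrm{dr}}-ATT(g,t)\big)=\sqrt n\,\E_n[\lambda'\psi]+o_p(1)\overset{d}{\to}N(0,\lambda'\Omega\lambda).
\]
By Step 3, this applies to $\widehat\lambda_*$. Finally, $\Omega\lambda_*$ is a multiple of $\one$ and $\one'(\lambda-\lambda_*)=0$. As in the Gauss--Markov theorem,
\[
\lambda'\Omega\lambda=\lambda_*'\Omega\lambda_*+(\lambda-\lambda_*)'\Omega(\lambda-\lambda_*)\ge\lambda_*'\Omega\lambda_*=(\one'\Omega^{-1}\one)^{-1}.\qedhere
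\]
\end{proof}

\section{Additional Details about Theorem \ref{thm:can}}\label{app:details}

This appendix compares our statement with that of OVS. The proofs above do not depend on it.

\subsection{The influence function}\label{app:match}

Evaluate the working models at $\kappa_0$ and let $\bar w_a=v_a(\kappa_0)/b_a(\kappa_0)$. In \eqref{eq:psi}, substitute $U_\star=-\sum_{a\in\cC}\sigma_aU_a$ and $\dot\phi_a=\dot v_a(U_a-\mu_a)-v_a\dot f_a$. This gives
\[
\psi_c=-\sum_{a\in\cC}\sigma_a\Big\{w_\star\big(U_a-\E[w_\star U_a]\big)-\bar w_a(U_a-\mu_a)-(M_a^1+M_a^2)'l\Big\},
\]
where
\[
M_a^1=\E[(w_\star-\bar w_a)\dot f_a],\qquad
M_a^2=\frac1{b_a}\E\left[\frac{1_a(U_a-\mu_a)\,\dot p_a}{(1-p_a(\kappa_0))^2}\right].
\]
The three terms in braces are the components $\psi^{g,t,1}$, $\psi^{g,t,0}$, and $\psi^{g,t,est}$ of OVS for comparison cell $a$.

\subsection{The domination condition}\label{app:dom}

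\paragraph{An intercept implies \eqref{eq:dom}.} Suppose that moving $\kappa$ to $\kappa+\delta e$, for a coordinate vector $e$, adds $\delta$ to $f_a(\kappa)$ and leaves $p_a(\kappa)$ unchanged. With $w_a(\kappa)=v_a(\kappa)/b_a(\kappa)$,
\[
1_a\big(h(\kappa)-h(\kappa+\delta e)\big)=\sigma_a\delta\,w_a(\kappa).
\]
Fix a small $\delta>0$. After shrinking $\Gamma$, Assumption \ref{IC} shows that $\dot w_a$ is dominated. Choose a value of $W$ at which $v_a(\cdot)$ is continuously differentiable, $v_a(\kappa_0)>0$, and $\sup_\Gamma\|\dot w_a\|<\infty$. Evaluating $b_a(\kappa)=v_a(\kappa)/w_a(\kappa)$ there shows that, near $\kappa_0$, $\dot b_a$ is bounded and $b_a$ is bounded away from zero. Thus $\dot v_a=\dot b_aw_a+b_a\dot w_a$ is dominated on a smaller ball. Since $1_a\|\dot p_a\|\le\|\dot v_a\|$, condition \eqref{eq:dom} follows.

\paragraph{The condition cannot be omitted.} Let $T=2$ and $\mathcal S=\{2,\infty\}$. Take $A$, $X$, and $Y_1$ independent and uniform on the four cells, on $(-1,1)$, and on $(-\frac12,\frac12)$, respectively. Let $\Delta=1\{X<0\}$, and let treatment have no effect. The identification assumptions hold, and $ATT(2,2)=0$.

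In the two cells with $S=\infty$, use the true scores and regressions, so their residuals vanish. Choose a smooth odd function $\chi$, supported on $1\le|u|\le2$, with $|\chi|\le\frac12$ and $k=\int_1^2\chi(u)u^{-2}\,du\ne0$. In the cell $a=(2,0)$, use $f_a=0$ and
\[
\frac{p_a(\kappa)}{1-p_a(\kappa)}=1+1\{X>0\}\,\chi(\kappa/X),\qquad \kappa\in[-1,1].
\]
Let $\kappa_0=0$, the minimizer of $\E[(Y_1-\kappa)^2]$, and let $\hk=\E_n[Y_1]$. The score is correct at $\kappa_0$. The substitution $u=\kappa/x$ gives $\int_0^1\chi(\kappa/x)\,dx=k\kappa$, so
\[
b_a(\kappa)=\frac14+\frac{k\kappa}{8},\qquad h(\kappa)=\Big(4\cdot1_\star-\frac{1_a}{b_a(\kappa)}\Big)1\{X<0\}.
\]
Both $h$ and $\dot h$ are bounded. Hence \eqref{eq:either} and Assumptions \ref{WM}, \ref{ALR}, and \ref{IC} hold, also in the fuller form given by OVS. Since $\dot p_a(0)=0$, the function $\psi_\infty$ has no estimation term. It depends only on $(A,X)$, and it is the influence function of the estimator computed at $\kappa=0$.

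Estimating $\kappa$ nevertheless matters. Given $\hk$, which is independent of all the $(A_i,X_i)$, the average $\E_n[v_a(\hk)-v_a(0)]$ has mean $k\hk/8$. Its variance is at most $|\hk|/n$, because each summand is bounded by $\frac12$ and vanishes unless $0<X\le|\hk|$. It therefore equals $k\hk/8+o_p(n^{-1/2})$. The numerator of $\widehat\mu_a$ does not depend on $\hk$ and tends to $\frac18$, while the denominator tends to $\frac14$. Replacing $0$ by $\hk$ thus changes $\widehat\mu_a$ by $-k\hk/4+o_p(n^{-1/2})$. The estimator's actual influence function is $\psi_\infty+kY_1/4$, whose variance is $\E[\psi_\infty^2]+k^2/192>\E[\psi_\infty^2]$.

\end{document}
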